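# How far can the Rayleigh quotient iteration travel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance traveled by the shifts of the Rayleigh quotient iteration is bounded, in exact arithmetic and without any spectral gap, in terms of the initial residual $r_0$. For every self-adjoint operator, the path of the shifts has length at most $2r_0$. For a normal operator with $n$ spectral points, the displacement after $k$ steps is at most a constant times $r_0\min\{\sqrt n,\sqrt{\log(k+1)}\}$, and both orders are attained. For a normal operator with compact resolvent, the shifts remain bounded and converge if there are $O(R^2\log R)$ eigenvalues of modulus at most $R$. With $O(R^2(\log R)^{1+\eta})$ such eigenvalues, for any $\eta>0$, they can escape to infinity.

## 1. Introduction

This paper concerns the Rayleigh quotient iteration (RQI) for a normal operator $\mathcal L$, bounded or not, on a complex Hilbert space $\mathcal H$. Starting from a unit vector $f_0$ in the domain $\mathcal D(\mathcal L)$, the iteration computes

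$$
\beta_k=(f_k,\mathcal Lf_k),\qquad r_k=\|\mathcal Lf_k-\beta_kf_k\|,\qquad f_{k+1}=s_k(\mathcal L-\beta_k\mathcal I)^{-1}f_k, \tag{1.1}
$$

where $s_k>0$ normalizes $f_{k+1}$. It stops if the shift $\beta_k$ lies in the spectrum $\lambda(\mathcal L)$. We work in exact arithmetic, and all statements refer to indices for which the iterates exist.

Horning and Townsend [7, §6] run (1.1) directly on differential operators, and they aim it at a particular mode by starting from an eigenfunction of a simpler operator. This raises a question. The shifts for a matrix are confined to its bounded numerical range, but a differential operator provides no such barrier. How far from $\beta_0$ can the shifts travel, and can they escape to infinity?

The classical theory is finite dimensional. Parlett and Kahan [11] analyzed global convergence for Hermitian matrices, and Parlett [10] treated normal matrices: the residuals decrease, and the shifts converge to an eigenvalue or to a point equidistant from several eigenvalues. The global dynamics were studied further in [2, 9], and [3] gives failures on open sets for nonsymmetric matrices. The limit need not be the eigenvalue nearest to $\beta_0$. Methods that keep the iteration near a target use additional spectral information or modify the algorithm [4, 6, 14]. Recently, Shen [13] studied the gradient flow of the squared residual for normal matrices and described its saddle points by circles through eigenvalues. Configurations of this kind also drive our examples.

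Monotonicity of the residuals gives $\sum_k|\beta_{k+1}-\beta_k|^2\le r_0^2$, and hence $|\beta_k-\beta_0|\le r_0\sqrt k$. We know of no better general bound in the literature. We prove the following.

1. If $\mathcal L$ is self-adjoint, then $\sum_k|\beta_{k+1}-\beta_k|\le 2r_0$ (Theorem 3.1).
2. If $\mathcal L$ is normal with $n\le\infty$ spectral points, then $|\beta_k-\beta_0|\le Cr_0\min\{\sqrt n,\sqrt{\log(k+1)}\}$ for an absolute constant $C$ (Theorem 4.1). Both orders are attained (Theorem 5.1).
3. If $\mathcal L$ is normal with compact resolvent, escape to infinity requires its eigenvalue counting function to satisfy a summability condition (Corollary 4.5). The condition is sharp on the scale $R^2(\log R)^\alpha$ (Theorem 5.1).

Section 2 rewrites RQI in terms of spectral measures. Section 3 treats self-adjoint operators and Section 4 treats normal operators. The extremal examples are constructed in Section 5.

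## 2. The iteration on spectral measures

Let $\mu_k$ be the spectral measure of $\mathcal L$ associated with $f_k$ [12, Ch. 13]. It is a probability measure on $\lambda(\mathcal L)$ with mean $\beta_k$ and variance $r_k^2$. In particular, $\operatorname{dist}(\beta_k,\lambda(\mathcal L))\le r_k$. The iteration becomes

$$
d\mu_{k+1}(\lambda)=\frac{s_k^2}{|\lambda-\beta_k|^2}\,d\mu_k(\lambda). \tag{2.1}
$$

Viewing an iteration as a transformation of measures goes back at least to Akaike [1]. We write

$$
\delta_k=\beta_{k+1}-\beta_k,\qquad \Delta(a,b)=r_a^2-r_b^2 .
$$

The first part of the next lemma is the classical monotonicity of residuals [10].

**Lemma 2.1.** *We have $r_{k+1}^2+|\delta_k|^2=s_k^2\le r_k^2$. Moreover,*

$$
\int\big(|\lambda-\beta_k|^2-s_k^2\big)^2d\mu_{k+1}=s_k^2(r_k^2-s_k^2), \tag{2.2}
$$

$$
\int\big(|\lambda-\beta_{k+1}|^2-r_{k+1}^2\big)^2d\mu_{k+1}\le 5r_k^2\,\Delta(k,k+1). \tag{2.3}
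$$

*Proof.* By (2.1), the second and fourth absolute moments of $\mu_{k+1}$ about $\beta_k$ are $s_k^2$ and $s_k^2r_k^2$. This gives $s_k^2=r_{k+1}^2+|\delta_k|^2$ and (2.2), which implies $s_k\le r_k$. With $z=\lambda-\beta_{k+1}$,

$$
|z|^2-r_{k+1}^2=\big(|\lambda-\beta_k|^2-s_k^2\big)-2\operatorname{Re}(z\overline{\delta_k}).
$$

The $L^2(\mu_{k+1})$ norm of the right side is at most $r_k\big(\sqrt{r_k^2-s_k^2}+2|\delta_k|\big)\le r_k\sqrt{5\Delta(k,k+1)}$. ∎

By the Cauchy–Schwarz inequality, it follows that

$$
|\beta_b-\beta_a|^2\le(b-a)\,\Delta(a,b). \tag{2.4}
$$

Below, the constants in $\lesssim$ and $O(\cdot)$ are absolute, except in asymptotic statements about a particular operator.

## 3. Self-adjoint operators

On the real line, a step $\delta_k$ forces the next step to be about three times as long, unless the residual drops. Summing this relation bounds the whole path.

**Theorem 3.1.** *If $\mathcal L$ is self-adjoint and $f_0\in\mathcal D(\mathcal L)$ is a unit vector, then*

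$$
\sum_k|\beta_{k+1}-\beta_k|\le 2r_0 .
$$

*In particular, the shifts stop at or converge to a point of $[\beta_0-2r_0,\beta_0+2r_0]$.*

*Proof.* Put $P_k=r_k+3s_k$. We claim that

$$
3|\delta_k|\le|\delta_{k+1}|+P_k-P_{k+1}. \tag{3.1}
$$

Scale so that $s_k=1$, and abbreviate $r=r_k$, $\rho=r_{k+1}$, $s=s_{k+1}$, $d=|\delta_k|$. Then $s\le\rho\le1\le r$ and $d^2+\rho^2=1$.

Let $y=\lambda-\beta_k$ and $z=y-\delta_k$. Under $\mu_{k+1}$, (2.1) shows that $y^2$, $y^3$, $z$, $z^2$, $z^{-1}$, $z^{-2}$ have means $1$, $0$, $0$, $\rho^2$, $\delta_{k+1}/s^2$, $1/s^2$, respectively. Using $y^2z=y^3-\delta_ky^2$ and $y^2/z=z+2\delta_k+\delta_k^2/z$, we find

$$
\int(y^2-1)\Big(z-\frac{s^2}{z}\Big)d\mu_{k+1}=\rho^2\delta_{k+1}-(1+2s^2)\delta_k. \tag{3.2}
$$

The two factors in the integrand have squared norms $r^2-1$ and $\rho^2-s^2$. Also,

$$
\sqrt{(r^2-1)(\rho^2-s^2)}\le r\rho-s\le(r-1)+(\rho-s),
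$$

because $(rs-\rho)^2\ge0$ and $(r-1)(1-\rho)\ge0$. Applying the Cauchy–Schwarz inequality to (3.2) therefore gives

$$
3d\le|\delta_{k+1}|+(r-1)+(\rho-s)+2(1-s^2)d. \tag{3.3}
$$

Next we show that $(1-s^2)d\le(1-s)+(1-\rho)$. This is clear for $d\le1/2$. For $1/2\le d\le1$,

$$
(1-s^2)d-(1-s)\le d-1+\frac1{4d}=\frac{(2d-1)^2}{4d}\le\frac d4\le\frac{d^2}2\le1-\rho .
$$

Substitution in (3.3) proves (3.1).

Sum (3.1) over $k<K$ and add the inequality $3|\delta_K|\le P_K$. The result is $2\sum_{k\le K}|\delta_k|\le P_0\le4r_0$. ∎

The theorem does not assume that the spectrum is discrete. For a self-adjoint differential operator, it locates the limiting shift before any differential equation is solved.

The best constant lies in $[1,2]$. Indeed, for $\operatorname{diag}(-1,1)$ and $\beta_0\in(0,1)$, the shifts converge to $1$, while $r_0^2=1-\beta_0^2$ and $\beta_0$ can be arbitrarily small. We have not determined the best constant.

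## 4. Normal operators

For complex spectra, the term $2s^2\delta_k$ in (3.2) is replaced by $s^2(\delta_k+m\overline{\delta_k})$, where $m=\int z/\bar z\,d\mu_{k+1}$. This term vanishes when the measure lies on a line and the shift moves perpendicular to it. Such motion does occur, but it is slow and it requires many eigenvalues.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every normal $\mathcal L$, every unit vector $f_0\in\mathcal D(\mathcal L)$, and all $a<b$,*

$$
|\beta_b-\beta_a|\le C\sqrt{\Delta(a,b)\log(b-a+1)}. \tag{4.1}
$$

*If at most $n<\infty$ points of $\lambda(\mathcal L)$ lie within distance $3r_a$ of $\{\beta_a,\dots,\beta_b\}$, then also*

$$
|\beta_b-\beta_a|\le C\Big(r_a+\sqrt{n\,\Delta(a,b)}\Big). \tag{4.2}
$$

The proof occupies Sections 4.1–4.3.

### 4.1. A time-averaged estimate

The main step is to remove the factor $b-a$ from (2.4) by averaging over the starting time. We first do so when the shifts remain in a small disk.

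**Lemma 4.2.** *There are absolute constants $c>0$ and $K$ with the following property. If $a<b$, $r_a^2\le(1+c)r_b^2$, and $|\beta_j-\beta_l|\le cr_b$ for all $a\le j,l\le b$, then*

$$
\frac1{b-a}\sum_{j=a}^{b-1}|\beta_j-\beta_b|^2\le K\,\Delta(a,b). \tag{4.3}
$$

*Proof.* The hypotheses pass to subintervals, and we use induction on $T=b-a$. Normalize so that $\beta_b=0$ and $r_b=1$. Write $\Delta=\Delta(a,b)\le c$, and let $D^2\le c^2$ be the left side of (4.3). Once $c$ is small, the implied constants below are independent of $c$, $K$, and the integer $M$ chosen later.

Let $A=\{1/2\le|\lambda|\le2\}$. By (2.3), $\int(|\lambda|^2-1)^2d\mu_b\lesssim\Delta$, and hence $\int_{\mathbb C\setminus A}(1+|\lambda|^2)\,d\mu_b\lesssim\Delta$. Let $\mathbb E$ denote expectation under $\mu_b$ conditioned on $A$. Then $\mathbb E(|\lambda|^2-1)^2$, $|\mathbb E(|\lambda|^2-1)|$, and $|\mathbb E\lambda|$ are all $O(\Delta)$. Consequently,

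$$
\big|\mathbb E\log|\lambda|^2\big|\lesssim\Delta,\qquad \mathbb E\big|\log|\lambda|^2\big|\lesssim\sqrt\Delta,\qquad|\mathbb E\lambda^{-1}|\lesssim\sqrt\Delta. \tag{4.4}
$$

The last bound uses $\lambda^{-1}=\bar\lambda+\bar\lambda(1-|\lambda|^2)/|\lambda|^2$.

For $a\le l\le b$, define

$$
Y_l=\sum_{j=l}^{b-1}\log\frac{|\lambda-\beta_j|^2}{s_j^2},\qquad g_j=\operatorname{Re}\frac{\beta_j}\lambda,\qquad S_l=\sum_{j=l}^{b-1}g_j .
$$

Since $d\mu_l=e^{Y_l}d\mu_b$ has mass one,

$$
\mathbb Ee^{Y_l}\le1+O(\Delta). \tag{4.5}
$$

For $a\le j<b$ we have $1\le s_j^2\le1+\Delta$. Taylor expansion on $A$ therefore gives

$$
\log\frac{|\lambda-\beta_j|^2}{s_j^2}=\log|\lambda|^2-2g_j+\Big|\frac{\beta_j}\lambda\Big|^2-2g_j^2+O(|\beta_j|^3+\Delta). \tag{4.6}
$$

*Step 1: reduction to the $g_j$.* Jensen's inequality and (4.5) give $\mathbb EY_a\le O(\Delta)$. By (4.4), $|\mathbb Eg_j|\lesssim\sqrt\Delta\,|\beta_j|$. Averaging (4.6) over $j$ yields

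$$
\tfrac14D^2\le2Q+O\big(cD^2+D\sqrt\Delta+\Delta\big),\qquad Q=\frac1T\sum_{j=a}^{b-1}\mathbb Eg_j^2 .
$$

For small $c$, this implies

$$
D^2\lesssim Q+\Delta. \tag{4.7}
$$

*Step 2: the partial sums $S_l$ are small.* Put $\Theta=T(D^2+\Delta)$. By (4.4) and (4.6), $|\mathbb EY_l|\lesssim\Theta$. With $\phi(t)=e^t-1-t$, (4.5) then gives $\mathbb E\phi(Y_l)\lesssim\Theta$. Since $|t|\lesssim\phi(t)+\sqrt{\phi(t)}$ for real $t$, we obtain $\mathbb E|Y_l|\lesssim\Theta+\sqrt\Theta$.

By (4.6), $2S_l=-Y_l+(b-l)\log|\lambda|^2+O(\Theta)$ on $A$. Using (4.4) and $D\le c$, we conclude that

$$
\frac1T\,\mathbb E|S_l|\lesssim(c+T^{-1/2})D+\sqrt\Delta. \tag{4.8}
$$

*Step 3: passage to shorter intervals.* Suppose that $T\ge M\ge3$. Divide $\{a,\dots,b-1\}$ into $M$ consecutive blocks $B$ with $T/(2M)\le|B|\le2T/M$. Let $m_B$ be the mean of $\beta_j$ over $B$. For $j\in B$ and $\lambda\in A$,

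$$
g_j^2\le4|m_B|\,\big|\operatorname{Re}(m_B/\lambda)\big|+8|\beta_j-m_B|^2 .
$$

The quantity $|B|\operatorname{Re}(m_B/\lambda)$ is a difference of two of the $S_l$, so (4.8) applies to it. Also, $\sum_B|B|\,|m_B|\le TD$.

If $B=\{a',\dots,b'-1\}$, the induction hypothesis gives

$$
\sum_{j\in B}|\beta_j-m_B|^2\le\sum_{j\in B}|\beta_j-\beta_{b'}|^2\le K|B|\,\Delta(a',b').
$$

The numbers $\Delta(a',b')$ sum to $\Delta$. Inserting these bounds into (4.7), we obtain an absolute constant $C_0$ such that

$$
D^2\le C_0\Big(M(c+T^{-1/2})D^2+MD\sqrt\Delta+\Delta+\frac KM\Delta\Big).
$$

Fix $M\ge\max\{3,4C_0\}$. Then fix $c$ and $T_*\ge M$ so that $C_0M(c+T_*^{-1/2})\le1/4$. Since $C_0MD\sqrt\Delta\le D^2/4+C_0^2M^2\Delta$, for $T\ge T_*$ we get

$$
D^2\le\big(2C_0^2M^2+2C_0+K/2\big)\Delta .
$$

For $T<T_*$, (2.4) gives $D^2\le T_*\Delta$. The choice $K=\max\{T_*,\,4C_0^2M^2+4C_0\}$ closes the induction. ∎

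The restriction to a small disk can now be removed.

**Lemma 4.3.** *There is an absolute constant $c_*\in(0,1)$ such that (4.3) holds, with a larger absolute constant, whenever $a<b$ and $r_a^2\le(1+c_*)r_b^2$.*

*Proof.* Normalize so that $r_b=1$, and write $\Delta=\Delta(a,b)$. Let $\gamma=c/8$, and choose $c_*\le\min\{c,\gamma^2,\gamma^2/(8K)\}$. By (2.4), every step has length at most $\gamma$.

Set $t_0=b$. While $t_i>a$, let $t_{i+1}$ be the largest $j\in[a,t_i)$ with $|\beta_j-\beta_{t_i}|\ge\gamma$, or $a$ if there is none. Put $T_i=t_i-t_{i+1}$. All shifts on $[t_{i+1},t_i]$ are within $2\gamma$ of $\beta_{t_i}$. Thus Lemma 4.2 applies to each such interval and to the union of any two consecutive ones.

If $t_{i+2}$ is defined, then for $t_{i+2}\le j<t_{i+1}$,

$$
\gamma^2\le2|\beta_j-\beta_{t_{i+1}}|^2+2|\beta_j-\beta_{t_i}|^2 .
$$

Summing over $j$ gives $\gamma^2T_{i+1}\le2K\Delta(2T_{i+1}+T_i)$. Hence $T_{i+1}\le\theta T_i$, where $\theta=4K\Delta/\gamma^2\le1/2$. It follows that

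$$
\sum_{j=a}^{b-1}|\beta_j-\beta_b|^2\le K\Delta T_0+\sum_{i\ge1}4\gamma^2(i+1)^2\theta^iT_0\lesssim(b-a)\Delta. \qquad ∎
$$

### 4.2. The bound in terms of the number of steps

Call $[a,b]$ a *plateau* if $r_a^2\le(1+c_*)r_b^2$. It suffices to prove Theorem 4.1 on plateaus. To see this, divide $[a,b]$ from left to right into maximal plateaus joined by single steps. Their initial residuals decrease geometrically.

On a plateau that starts at $a'$, the two estimates bound the displacement by $O(r_{a'}\sqrt{\log(b-a+1)})$ and $O(r_{a'}\sqrt n)$. The joining step that follows has length at most $r_{a'}$. We sum these geometric series and note that $r_a^2\lesssim\Delta(a,b)$ whenever there is more than one plateau.

*Proof of (4.1).* Relabel the plateau as $[0,k]$ and write $\Delta=\Delta(0,k)$. For $i\ge1$ with $2^i\le k$, set

$$
\Delta_i=\Delta\big(2^{i-1},\min\{2^{i+1},k\}\big),
$$

so that $\sum_i\Delta_i\le2\Delta$. Let $2^i\le j\le\min\{2^{i+1},k\}$. Average the inequality

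$$
|\beta_j-\beta_{2^i}|^2\le2|\beta_l-\beta_j|^2+2|\beta_l-\beta_{2^i}|^2
$$

over $2^{i-1}\le l<2^i$, and apply Lemma 4.3 on $[2^{i-1},j]$ and $[2^{i-1},2^i]$. This gives

$$
|\beta_j-\beta_{2^i}|\lesssim\sqrt{\Delta_i}. \tag{4.9}
$$

There are $O(\log(k+1))$ values of $i$, and the first two steps are controlled by (2.4). The Cauchy–Schwarz inequality now proves (4.1). ∎

### 4.3. The bound in terms of the number of eigenvalues

Write $\langle z,w\rangle=\operatorname{Re}(\bar zw)$ and $\sigma_q=\int\big||\lambda-\beta_q|^2-r_q^2\big|\,d\mu_q$. The next lemma shows that the spectral measure is nearly perpendicular to the later motion of the shift.

**Lemma 4.4.** *For $q<b$, put $z=\lambda-\beta_q$ and $d_j=\beta_j-\beta_q$. Then*

$$
\int\Big|\Big\langle z,\sum_{j=q}^{b-1}d_j\Big\rangle\Big|\,d\mu_q\le r_q^2+(b-q)\Big(\sigma_q+\Delta(q,b)+\max_{q\le j<b}|d_j|^2\Big).
$$

*Proof.* Let $T=b-q$. Denote the averages of $d_j$, $|d_j|^2$, and $|z-d_j|^2$ over $q\le j<b$ by $m$, $D^2$, and $W$. By (2.1) and the inequality of arithmetic and geometric means,

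$$
1=\int\prod_{j=q}^{b-1}\frac{s_j^2}{|z-d_j|^2}\,d\mu_q\ge\int\Big(\frac{r_b^2}W\Big)^Td\mu_q\ge T\int\Big(1-\frac W{r_b^2}\Big)_+d\mu_q .
$$

Thus $\int(r_b^2-W)_+\,d\mu_q\le r_q^2/T$. Expanding $W$ gives

$$
2\langle z,m\rangle=(r_b^2-W)+(|z|^2-r_q^2)+\Delta(q,b)+D^2 .
$$

Since $z$ has mean zero, $\int|\langle z,m\rangle|\,d\mu_q=\int(2\langle z,m\rangle)_+\,d\mu_q$. The lemma follows. ∎

We use this lemma to construct a chain of nearby spectral points alongside the path of the shifts.

*Proof of (4.2).* Keep the plateau $[0,k]$ and the notation of Section 4.2, and normalize so that $r_k=1$. We may assume that $\Delta>0$, and we have $n\ge1$. Set $G=\sqrt{\Delta/n}\le1$. Let $i_0\ge1$ be the least integer with $2^{i_0}\ge G^{-4}$. By (4.1), for $j\le\min\{k,2^{i_0+1}\}$,

$$
|\beta_j-\beta_0|^2\lesssim\Delta\big(1+\log n+\log(1/\Delta)\big)\lesssim1+n\Delta. \tag{4.10}
$$

We may therefore assume that $k\ge2^{i_0+1}$.

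*Step 1: sampling the path.* For each $i\ge i_0$ with $2^{i+1}\le k$, let $\xi_i$ be the mean of $\beta_j$ over $2^i\le j<2^{i+1}$. In the same range of $j$, choose $q_i$ with $\Delta(q_i-1,q_i)\le2^{-i}\Delta$. By (2.3), $\sigma_{q_i}\lesssim2^{-i/2}\le G^2$.

Starting with $i(0)=i_0$, let $i(p+1)$ be the first index $i>i(p)$ with $|\xi_i-\xi_{i(p)}|\ge G$. This defines $i(0),\dots,i(P)$. For $p<P$, set

$$
u_p=\frac{\xi_{i(p+1)}-\xi_{i(p)}}{|\xi_{i(p+1)}-\xi_{i(p)}|},\qquad\eta_p=\sum_{i=i(p)}^{i(p+1)}\Delta_i .
$$

Then $\sum_p\eta_p\le4\Delta$. On the time interval $[2^{i(p)},2^{i(p+1)+1}]$, the squared residual drops by at most $\eta_p$. By (4.9), all shifts on that interval are within $O(G+\sqrt{\eta_p})$ of $\xi_{i(p)}$. All shifts from time $2^{i(P)}$ to time $k$ are within $O(1)$ of $\xi_{i(P)}$. If $P<3$, these facts and (4.10) finish the proof, so assume that $P\ge3$.

*Step 2: locating the spectrum.* For $p\le P-3$, write

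$$
q=q_{i(p)},\qquad z=\lambda-\beta_q,\qquad\omega_p=G+\frac{\eta_p+\eta_{p+1}+\eta_{p+2}}G .
$$

Let $i$ be any of $i(p+1)$, $i(p+2)$, $i(p+3)$. Apply Lemma 4.4 with $b=2^i$ and with $b=2^{i+1}$, take the difference of the two sums, and divide by $2^i$. This gives $\int|\langle z,\xi_i-\beta_q\rangle|\,d\mu_q\lesssim G\omega_p$. Taking differences again and using the separation of the sampled means, we get

$$
\int\big(|\langle z,u_{p+1}\rangle|+|\langle z,u_{p+2}\rangle|\big)\,d\mu_q\lesssim\omega_p. \tag{4.11}
$$

Choose unit vectors $e_p\perp u_{p+1}$ successively, with signs such that $\langle e_p,e_{p+1}\rangle\ge0$. Put $w_p=\beta_q+r_qe_p$. We claim that

$$
\operatorname{dist}(w_p,\lambda(\mathcal L))\lesssim\omega_p,\qquad|e_{p+1}-e_p|\lesssim\omega_p, \tag{4.12}
$$

where the second estimate is for $p\le P-4$. The left sides are at most $2r_q$ and $2$, so we may assume that $\omega_p$ is below a small absolute constant.

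Write $z=xe_p+yu_{p+1}$ with $x,y$ real. By (4.11) and $\sigma_q\lesssim G^2$,

$$
\int\big(|y|+\big||x|-r_q\big|\big)\,d\mu_q\lesssim\omega_p,\qquad\int x\,d\mu_q=0 .
$$

Therefore

$$
r_q\,\mu_q(x>0)\ge\int x_+\,d\mu_q-O(\omega_p)\ge r_q/2-O(\omega_p),
$$

and $\mu_q(x>0)\ge1/4$. Some point of the support with $x>0$ must then satisfy $|x-r_q|+|y|\lesssim\omega_p$. This is the first estimate in (4.12).

For the second, (4.11) gives $|\langle e_p,u_{p+2}\rangle|\int|x|\,d\mu_q\lesssim\omega_p$, and $\int|x|\,d\mu_q\ge1/2$. Our choice of signs ensures that $|e_{p+1}-e_p|\le\sqrt2\,|\langle e_p,u_{p+2}\rangle|$.

*Step 3: counting.* Let $\zeta_p$ be a spectral point nearest to $w_p$. It lies within $3r_q\le3r_0$ of $\beta_q$, so the $\zeta_p$ take at most $n$ values. By Step 1, (4.12), and $\sqrt{\eta_p}\le\omega_p$,

$$
|\zeta_{p+1}-\zeta_p|\lesssim\omega_p+\omega_{p+1}.
$$

Erase the loops from the walk $\zeta_0,\dots,\zeta_{P-3}$. At most $n-1$ of its original steps remain, and hence

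$$
|\zeta_{P-3}-\zeta_0|\lesssim nG+\frac1G\sum_p\eta_p\lesssim\sqrt{n\Delta}.
$$

Finally, (4.10) gives $|\zeta_0-\beta_0|\lesssim1+\sqrt{n\Delta}$, and Step 1 gives $|\beta_k-\zeta_{P-3}|\lesssim1$. This proves (4.2). ∎

### 4.4. Global convergence of the shifts

For an operator with compact resolvent, let $N(R)$ be the number of distinct eigenvalues of modulus at most $R$.

**Corollary 4.5.** *Let $\mathcal L$ be normal with compact resolvent, and suppose that*

$$
\sum_{m=1}^\infty\frac{4^m}{1+N(2^m)}=\infty, \tag{4.13}
$$

*as holds if $N(R)=O(R^2\log R)$. For every unit vector $f_0\in\mathcal D(\mathcal L)$, either RQI stops with a shift equal to an eigenvalue or the shifts converge. In the latter case, let $r=\lim r_k$. If $r=0$, the limit is an eigenvalue. If $r>0$, the limit is at distance exactly $r$ from at least two eigenvalues.*

*Proof.* Suppose that the shifts are unbounded, and let $k_m$ be the first index with $|\beta_{k_m}|\ge2^m$. Every step has length at most $r_0$. For large $m$, (4.2) gives

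$$
2^m-r_0\le C\Big(r_0+\sqrt{N(2^{m+2})\,\Delta(k_m,k_{m+1})}\Big).
$$

Hence $4^m/N(2^{m+2})\lesssim\Delta(k_m,k_{m+1})$ for large $m$. The right side is summable, which contradicts (4.13).

The shifts are therefore bounded, and the rest is the classical argument [10]. Since $\delta_k\to0$, it suffices to show that there are finitely many limit points. If $r=0$, every limit point is an eigenvalue, and we are done.

Suppose that $r>0$ and that $\beta_k\to\beta$ along a subsequence. By (2.3), a further subsequence of $\mu_k$ converges weakly to a probability measure with mean $\beta$, carried by the eigenvalues on $|\lambda-\beta|=r$. This circle must contain at least two eigenvalues. Two points lie on at most two circles of radius $r$, so a bounded set contains only finitely many such centers. ∎

Suppose, for example, that $\mathcal H=L^2(\Omega)$ for a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, and that $\mathcal L$ is normal with $\mathcal D(\mathcal L)\subset H^m(\Omega)$. The closed graph theorem and the approximation numbers of the Sobolev embedding [5] give $N(R)=O(R^{d/m})$. The corollary then applies whenever $d\le2m$. This includes normal ordinary differential operators on a bounded interval with such domains.

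## 5. Escape to infinity

We now show that the preceding estimates are sharp.

**Theorem 5.1.** *Let $J\ge2$ be an integer and let $0<\eta\le1$.*

1. *There are a real normal matrix of order $2J+2$ and a real $f_0$ with $r_0>0$ such that $|\beta_k-\beta_0|\ge r_0\sqrt J/16$ for all $k\ge16J\cdot100^J$.*
2. *There are a real normal matrix of order $2J+3$ and a nonempty open set of complex unit vectors from which the shifts reach or converge to an eigenvalue at distance at least $r_0\sqrt J/16$ from $\beta_0$.*
3. *There are a normal operator with compact resolvent and $N(R)=O(R^2(\log R)^{1+\eta})$, and a unit vector $f_0$ in its domain, such that*

$$
\beta_k\asymp\frac{\sqrt{\log k}}{(\log\log k)^{(1+\eta)/2}}\longrightarrow\infty .
$$

In the construction, conjugate pairs of eigenvalues lie on the two sides of a slowly narrowing channel. While the spectral measure is concentrated on one pair, the next pair is slightly closer to the shift and eventually takes over. The same mechanism is known as trait substitution in adaptive dynamics [8].

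*Proof.* For the construction we allow $J=\infty$. Take positive numbers $h_l$ with

$$
h_l/2\le h_{l+1}\le h_l,\qquad5\sum_{l<J}h_l^2\le1,
$$

and define

$$
x_l=\sum_{i<l}h_i,\qquad a_l^2=2-5\sum_{i<l}h_i^2\in[1,2],\qquad\mathcal L=\bigoplus_{l=0}^J\begin{pmatrix}x_l&-a_l\\a_l&x_l\end{pmatrix}.
$$

For real $f_0$, all iterates and shifts are real, so the iteration never stops. If $p_l(k)$ is the squared norm of the component of $f_k$ in block $l$, then

$$
\beta_k=\sum_lp_l(k)x_l,\qquad p_l(k+1)=\frac{s_k^2\,p_l(k)}{D_l(\beta_k)},\qquad D_l(\beta)=a_l^2+(x_l-\beta)^2 .
$$

For $l<J$, put $R_l(k)=\log\big(p_{l+1}(k)/p_l(k)\big)$. Its increment at step $k$ is $\log\big(D_l(\beta_k)/D_{l+1}(\beta_k)\big)$, and

$$
D_l(\beta)-D_{l+1}(\beta)=2h_l(2h_l+\beta-x_l). \tag{5.1}
$$

Choose $f_0$ so that $R_l(0)=-V_l$, where $V_l=100^{l+1}$. Then $f_0\in\mathcal D(\mathcal L)$ and $1\le r_0^2\le\|\mathcal Lf_0\|^2\le3$. Set $T_0=0$ and $T_{l+1}=T_l+\lceil2V_l/h_l^2\rceil$ for $l<J$. If $J$ is finite, set $T_{J+1}=\infty$. Call $T_l\le k<T_{l+1}$ *phase $l$*.

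We claim that throughout phase $l$,

$$
R_i(k)\ge3\quad(i<l),\qquad R_i(k)\le-3\quad(l<i<J). \tag{5.2}
$$

These inequalities imply

$$
x_l-h_l/4\le\beta_k\le x_l+5h_l/4. \tag{5.3}
$$

Indeed, $x_l-x_{l-m}\le2^{m+1}h_l$ and $x_{l+1+m}-x_{l+1}\le mh_l$, while both $\sum_{m\ge1}2^{m+1}e^{-3m}$ and $\sum_{m\ge1}me^{-3m}$ are less than $1/4$.

We prove (5.2) by induction on $k$, assuming (5.3) at all earlier times. Fix $i<J$.

- **Before phase $i$.** In phase $m<i$, we have $|\beta-x_i|\le(i-m+1)h_m$. By (5.1) and $D_i,D_{i+1}\ge1$, each step changes $R_i$ by at most $8(i-m)h_m^2$. Phase $m$ has at most $3V_m/h_m^2$ steps. The total change up to time $T_i$ is therefore at most $24\sum_{m<i}(i-m)V_m\le V_i/4$. Thus $-5V_i/4\le R_i\le-3$ up to that time.
- **During phase $i$.** Here $D_i-D_{i+1}\ge3h_i^2$ and $D_i\le3$, so each step increases $R_i$ by at least $h_i^2$. Hence $R_i(T_{i+1})\ge3V_i/4>3$.
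- **After phase $i$.** Here $\beta\ge x_i$, so $R_i$ does not decrease.

This proves (5.2) and (5.3).

*Part 1.* Take $h_l=h=(5J)^{-1/2}$. Then $T_J\le16J\cdot100^J$. For $k\ge T_J$, (5.3) gives

$$
\beta_k-\beta_0\ge(J-3/2)h\ge\frac{\sqrt J}{4\sqrt5}>\frac{r_0\sqrt J}{16}.
$$

*Part 2.* Append the $1\times1$ block $x_J$ to the matrix of part 1, and give it a small initial weight $w>0$. When $w=0$, all shifts are strictly less than $x_J$, so the first $T_J$ steps depend continuously on $w$. For small $w$, we therefore still have $R_i(T_J)\ge3$ for all $i<J$.

The induction above then continues to give $x_J-h/4\le\beta_k<x_J$ for $k\ge T_J$. At each of these steps, the ratio of the new weight to every other weight is multiplied by at least $16/h^2$. The iteration thus converges to the simple eigenvalue $x_J$ and its eigenvector, and $x_J-\beta_0>r_0\sqrt J/16$ for small $w$.

RQI for a normal matrix converges from every vector sufficiently close to an eigenvector of a simple eigenvalue, up to phase [10]. Continuity over finitely many steps extends the conclusion to a neighborhood of our initial vector.

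*Part 3.* Take $J=\infty$ and

$$
h_l=c_\eta\,(l+3)^{-1/2}\big(\log(l+3)\big)^{-(1+\eta)/2},
$$

with $c_\eta>0$ small. Then $x_l\asymp\sqrt l\,(\log l)^{-(1+\eta)/2}$. Hence $\mathcal L$ has compact resolvent and $N(R)=O(R^2(\log R)^{1+\eta})$. Since $\log T_l\asymp l$, (5.3) gives the stated growth. ∎

Given large $n$ and $k$, part 1 with $J$ a small multiple of $\min\{n,\log k\}$ attains the order $r_0\min\{\sqrt n,\sqrt{\log k}\}$. The infinite escape in part 3 relies on a real starting vector, and we do not claim that it is generic. Part 2 shows that convergence to a distant eigenvalue does persist under small perturbations of the starting vector.

## Conclusions

For a self-adjoint operator, the initial residual controls the entire path of the RQI shifts, whatever the spectrum. For normal operators it does not: the worst displacement has order $\sqrt n$ in the number of spectral points and $\sqrt{\log k}$ in the number of steps. With compact resolvent, escape to infinity is possible, but only when the eigenvalues are dense enough to violate (4.13). This excludes normal differential operators whose domains lie in $H^m(\Omega)$, for bounded Lipschitz $\Omega\subset\mathbb R^d$ with $d\le2m$. The optimal constant in Theorem 3.1 and the effect of inexact solves remain open.
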